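# A SHORT PROOF OF UNIVERSAL APPROXIMATION BY LAYERED NETWORKS WITH GAUSSIAN ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

JANUARY, 2027

## ABSTRACT

We give a short, constructive proof of Fang's theorem that networks with one layer of Gaussian units approximate every continuous function on a compact set. It consists of completing a square, estimating a finite weighted average, and summing a geometric progression. It uses no integration and no density theorem, and it does not need the theorem's hypothesis on eigenvalues.

## INTRODUCTION

Networks of Gaussian units are widely used to model nonlinear mappings. Fang ([1]) showed that they approximate every continuous function on a compact set, when the units share one shape matrix taken from a sequence along which the Gaussians become arbitrarily narrow. The proofs known to us, of this theorem and its close relatives, are of three kinds.

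The first kind convolves the function with a narrow Gaussian and then discretizes the integral ([1],[2],[3]). The second appeals to the Stone–Weierstrass theorem ([4],[5],[6]). The third uses the Hahn–Banach theorem and Fourier uniqueness ([7],[8]). The last two methods even show that one fixed width is enough. They are brief on the page because the approximation is done inside the theorems they quote. We therefore regard the convolution argument as the simplest direct proof so far.

The proof below starts from a finite average with normalized Gaussian weights. Such an average is easily seen to approximate the function, but its denominator prevents it from being a network. However, the quadratic term in the exponents cancels between numerator and denominator, leaving a quotient of exponential sums. Exponential sums are closed under multiplication, so a geometric progression removes the denominator.

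Each ingredient is known. The reduction from Gaussians to exponentials is used in [5] and written out in [6, Corollary 5.2], where the required density comes from Stone–Weierstrass. Normalized averages appear in the work of Shepard ([9]) and, with Gaussian weights, of Moody and Darken ([10]). Their exponential, or softmax, form is used for uniform approximation in [11] and [12], for networks in which division is built in. Approximating first by a quotient and then removing the denominator is the plan of Runge's approach to the Weierstrass theorem (see [13]). Our contribution is to combine these into a direct proof for Gaussian networks, a combination we have not seen elsewhere. No result from these references is assumed.

## MAIN RESULTS

Write $|x|$ for the Euclidean norm. For a symmetric positive definite $n\times n$ matrix $W$, define

$$\Sigma_W=\Big\{\,g \;\Big|\; g(x)=\sum_{i=1}^{m}c_i\,e^{-(x-t_i)^TW(x-t_i)},\ t_i\in\mathbb R^n,\ c_i\in\mathbb R,\ m\ge 1\Big\}.$$

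Theorem 1 of [1] states that $\Sigma=\bigcup_N\Sigma_{W_N}$ approximates every continuous function uniformly on every compact set, provided the $W_N$ are positive definite and their smallest eigenvalues tend to infinity. Since $\Sigma\supseteq\Sigma_{W_1}$, it follows by taking $W=W_1$ below. Vector-valued mappings are treated one coordinate at a time.

**Theorem 1.** *Let $W$ be symmetric positive definite, let $D\subset\mathbb R^n$ be nonempty and compact, and let $f:D\to\mathbb R$ be continuous. For every $\varepsilon>0$ there is a $g\in\Sigma_W$ with $|f-g|\le3\varepsilon$ on $D$.*

**Proof.** Let $E$ be the linear span of the functions $e^{a^Tx}$, $a\in\mathbb R^n$. It contains the constants and is closed under products. Completing the square gives

$$e^{-x^TWx}\,e^{a^Tx}=e^{t^TWt}\,e^{-(x-t)^TW(x-t)},\qquad t=\tfrac12W^{-1}a, \tag{1}$$

so $g=e^{-x^TWx}h$ lies in $\Sigma_W$ for every $h\in E$. Put $F=e^{x^TWx}f$ and $M=\max_D|F|$. Since $|f-g|=e^{-x^TWx}|F-h|\le|F-h|$, it suffices to find $h\in E$ within $3\varepsilon$ of $F$ on $D$.

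Choose $\delta>0$ such that $|F(x)-F(y)|\le\varepsilon$ whenever $x,y\in D$ and $|x-y|\le2\delta$. Choose $s_1,\dots,s_p\in D$ such that every point of $D$ is within $\delta$ of one of them. Then choose $k>0$ with $2Mp\,e^{-3k\delta^2}\le\varepsilon$, and set

$$u_i(x)=e^{k(|x|^2-|x-s_i|^2)},\qquad P=\sum_{i=1}^pF(s_i)\,u_i,\qquad Q=\sum_{i=1}^pu_i .$$

The exponent of $u_i$ is affine in $x$, so $P,Q\in E$.

Given $x\in D$, take $j$ with $|x-s_j|\le\delta$. The weights $u_i(x)/Q(x)$ are positive and sum to $1$. If $|x-s_i|>2\delta$, the $i$-th weight is at most $u_i(x)/u_j(x)\le e^{-3k\delta^2}$. For every other $i$ we have $|F(x)-F(s_i)|\le\varepsilon$. Hence

$$\Big|F(x)-\frac{P(x)}{Q(x)}\Big|\le\sum_{i=1}^p|F(x)-F(s_i)|\,\frac{u_i(x)}{Q(x)}\le\varepsilon+2Mp\,e^{-3k\delta^2}\le2\varepsilon. \tag{2}$$

Finally, let $c=1/\max_DQ$. On $D$ we have $0\le1-cQ\le\rho$, where $\rho=1-c\min_DQ<1$. Choose an integer $r\ge1$ with $M\rho^r\le\varepsilon$, and set

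$$h=cP\sum_{l=0}^{r-1}(1-cQ)^l=\frac PQ-\frac PQ\,(1-cQ)^r. \tag{3}$$

The first expression shows that $h\in E$. As $P/Q$ is an average of values of $F$, we have $|P/Q|\le M$, so the second shows that $|h-P/Q|\le\varepsilon$ on $D$. With (2), this gives $|F-h|\le3\varepsilon$ on $D$. ∎

**Remark.** The only facts about compact sets used above are that they are covered by finitely many $\delta$-balls, and that continuous functions on them are uniformly continuous and attain their extrema. By comparison, even a streamlined convolution proof has four steps:

1. Extend $f$ beyond $D$ and cut it off.
2. Normalize the Gaussian integral over $\mathbb R^n$ and change variables in it.
3. Split the integral into a near and a far part, controlling the far part by the smallest eigenvalue.
4. Replace the integral by Riemann sums, uniformly in $x$.

The first step cannot simply be omitted. Formula (5) of [1] integrates over $D$ alone, and for $D=[0,1]$, $f=1$ and $x=0$ its limit is $1/2$. Integrating over a larger ball repairs this.

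Our proof keeps only the split into near and far parts, now for a finite sum. The other steps are replaced by the algebraic identities (1) and (3), and the conclusion holds for each single $W$, which the four steps do not give.

Nor does the proof reproduce the usual machinery of Stone–Weierstrass. It needs no polynomial approximation of the absolute value, no lattice operations, and none of the separating functions and level sets of the elementary proof in [14]. Unlike an argument by Bernstein polynomials, it needs no extension to a cube and no moment identities.

Taking $W$ diagonal in Theorem 1 gives the special networks of [1].

**Corollary 2.** *Fix $\sigma_1,\dots,\sigma_n>0$. Every continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of functions*

$$\sum_{i=1}^m c_i\exp\Big(-\sum_{j=1}^n(x_j-t_{ij})^2/\sigma_j\Big),\qquad c_i,\,t_{ij}\in\mathbb R .$$

**Remark.** This contains Corollaries 2, 3 and 5 and Theorem 4 of [1]. Corollaries 3 and 5 are printed there with the matrices $I/N$, whose eigenvalues tend to zero instead of infinity. Corollary 2 shows that they are true as printed.

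## CONCLUSIONS

Universal approximation by Gaussian networks follows from one estimate for a finite average and two algebraic identities. The argument covers every dimension, compact set and positive definite matrix. Expanding (3) and applying (1) gives the centers and weights explicitly, from finitely many samples of the function. The construction is not economical: it may use many units, large weights, and centers far from $D$, all of which the theorem allows.
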